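# Guaranteed rates for fictitious play in potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fictitious play is among the oldest rules for learning in games. In potential games its beliefs approach the set of Nash equilibria (Monderer and Shapley, 1996a), but it has been unknown how fast they do so, and whether they settle on a single equilibrium. This paper answers both questions. In every finite potential game and under any tie-breaking, the Nash gap after $t$ rounds is $O(\log t/t)$ with two players and $O((\log t/t)^{2/3})$ with more. The first bound is tight, and the exponent $2/3$ is optimal for three or more players. The beliefs need not converge: we give a $7\times7$ identical-interest game in which no tie ever occurs and the beliefs oscillate forever. Finally, fictitious play in two-player identical-interest games can simulate counter machines. Convergence of the beliefs is therefore undecidable, and the constants in our rates admit no computable bound.

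## 1. Introduction

Fictitious play (FP) (Brown, 1951) is the learning rule in which every player best-responds to the empirical frequencies of the others' past actions. It underlies methods for multi-agent reinforcement learning (Heinrich et al., 2015), distributed control (Marden et al., 2009), and large-scale optimization (Lambert et al., 2005).

A basic guarantee for FP concerns potential games, which include congestion games and games of identical interest. Monderer and Shapley (1996a) proved that the beliefs approach the set of equilibria in these games. Their argument shows that some round among the first $t$ has Nash gap $O(1/\log t)$, but it gives no rate for round $t$ itself. Nor does it say whether the beliefs have a limit. To our knowledge, both questions have remained open.

Our first contribution is a convergence rate that holds in every finite potential game. The gap at round $t$ is $O(\log t/t)$ for two players and $O((\log t/t)^{2/3})$ in general. No genericity assumption is needed, and ties may be broken adversarially. The proof combines a Łojasiewicz inequality whose leading constant is exactly one with an inequality that rules out narrow peaks of the gap.

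Our second contribution is a way to make FP execute a program in a game of identical interest. It yields three negative results, none of which involves a tie:

- With two players, the beliefs can fail to converge, and the gap can be of order $\log t/t$.
- With two players, it is undecidable whether the beliefs converge.
- With three or more players, the gap can be of order $t^{-2/3}$ infinitely often.

The worst-case exponent is thus $1$ for two players and $2/3$ for any larger number.

**Organization:** Section 2 reviews earlier work. Section 3 proves the rates and extends them to non-convex optimization. Section 4 builds the games that establish the negative results. Section 5 concludes.

**Notation:** Vectors are written in bold. The simplex over a finite set $S$ is $\Delta(S)$, and $\boldsymbol 1_a$ is the unit vector of $a\in S$. We put $h^+=\max(h,0)$. Unless stated otherwise, constants in $O(\cdot)$ may depend on the game and on the trajectory.

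## 2. Related work

FP approaches the set of equilibria in zero-sum games (Robinson, 1951) and can cycle in general games (Shapley, 1964). Slow examples were given by Daskalakis and Pan (2014) and by Abernethy et al. (2026), among others. Moon (2026) showed that in zero-sum games the beliefs need not converge to a point.

For potential games, known rates concern continuous time. Harris (1998) conjectured that every continuous-time trajectory converges at rate $1/t$. Swenson and Kar (2017) proved this for almost all games and almost all initial conditions. Our results show that the discrete-time analogue fails by exactly a logarithm for two players, and polynomially for more. When two players update alternately in a nondegenerate potential game, FP converges to a pure equilibrium (Berger, 2007). We study the usual simultaneous updates.

Lower bounds have focused on the size of the game. Panageas et al. (2023) showed that FP can need exponentially many rounds to reach an approximate equilibrium of a two-player identical-interest game. Anagnostides et al. (2026) obtained doubly exponential bounds with many players. These results do not describe the decay of the gap in a fixed game. Andrade et al. (2023) proved Turing completeness for a different dynamics, the replicator, in general matrix games.

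In a potential game, FP is the Frank–Wolfe method with step $1/(t+1)$. For concave objectives, this method has value error $O(\log t/t)$ (Freund and Grigas, 2016). For smooth nonconcave objectives, adaptive steps make the smallest gap $O(t^{-1/2})$ (Lacoste-Julien, 2016). Bolte et al. (2024) used smooth convex interpolation to construct problems on which Frank–Wolfe iterates do not converge. Their objectives do not come from finite games.

## 3. Convergence of fictitious play

Consider $N$ players with finite action sets $S_1,\dots,S_N$. In a (weighted) potential game, a unilateral deviation of player $i$ changes that player's payoff by $\omega_i>0$ times the change in a common function, the potential (Monderer and Shapley, 1996b). In a game of identical interest, every payoff equals the potential. Let $f$ be the multilinear extension of the potential to $\mathcal X=\prod_i\Delta(S_i)$.

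### 3.1 The dynamics and the Nash gap

We measure progress by the Nash gap
$$G(\boldsymbol x)=\sum_{i}\Big(\max_{a\in S_i}f(\boldsymbol 1_a,\boldsymbol x^{-i})-f(\boldsymbol x)\Big).$$
It vanishes exactly at equilibria, and player $i$ can gain at most $\omega_iG(\boldsymbol x)$ by deviating.

Index the coordinates of $\boldsymbol x$ by pairs $j=(i,a)$, and let $\ell_{(i,a)}=\max_{a'\in S_i}\partial_{(i,a')}f-\partial_{(i,a)}f\ge0$. Then
$$G(\boldsymbol x)=\max_{\boldsymbol v\in\mathcal X}\langle\nabla f(\boldsymbol x),\boldsymbol v-\boldsymbol x\rangle=\sum_jx_j\,\ell_j(\boldsymbol x).\tag{1}$$
The maximizers $\boldsymbol v$ are the profiles of best responses, so FP takes the following form.

> **Algorithm 1: Fictitious play**
>
> Start from any $\boldsymbol x_1\in\mathcal X$. For $t=1,2,\dots$:
>
> 1. Choose any $\boldsymbol v_t\in\arg\max_{\boldsymbol v\in\mathcal X}\langle\nabla f(\boldsymbol x_t),\boldsymbol v\rangle$.
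> 2. Set $\boldsymbol x_{t+1}=\boldsymbol x_t+(\boldsymbol v_t-\boldsymbol x_t)/(t+1)$.

We write $G_t=G(\boldsymbol x_t)$. In the rest of this section, $f$ may be any polynomial, with $G$ defined by (1).

Fix $L>0$ and $\Lambda\ge0$ such that, for all $\boldsymbol x,\boldsymbol v\in\mathcal X$, the function $\varphi(\gamma)=f(\boldsymbol x+\gamma(\boldsymbol v-\boldsymbol x))$ satisfies $|\varphi''|\le2L$ and $|\varphi'''|\le12\Lambda$ on $[0,1]$. We take $\Lambda=0$ when $\deg f\le2$.

### 3.2 Convergence analysis

The rates are stated in Theorem 4, which rests on three lemmas. The first is the telescoping estimate of Monderer and Shapley (1996a), also used for nonconcave Frank–Wolfe iterations by Than and Doan (2015).

**Lemma 1.** *The values $f(\boldsymbol x_t)$ converge to a limit $f_\infty$. With $h_t=f_\infty-f(\boldsymbol x_t)$,*
$$h_{t+1}\le h_t-\frac{G_t}{t+1}+\frac{L}{t(t+1)},\qquad 0\le\sum_{k\ge t}\frac{G_k}{k+1}\le h_t+\frac Lt.\tag{2}$$

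*Proof.* Taylor's formula gives $f(\boldsymbol x_{t+1})\ge f(\boldsymbol x_t)+G_t/(t+1)-L/(t+1)^2$. Hence $f(\boldsymbol x_t)-L/t$ is nondecreasing and bounded, and the first inequality holds. Summing it gives the second. ∎

The next lemma is an inequality of the type of Bochnak and Łojasiewicz (1971). Its leading constant matters, because it becomes the exponent of the rate.

We use two standard facts (Bochnak et al., 1998; van den Dries and Miller, 1996). A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $h>0$ is, for small $h$, a convergent power series in $h^{1/q}$ for some integer $q\ge1$.

**Lemma 2.** *For every real $c$ there are $C,\delta,h_0>0$ such that $G(\boldsymbol x)\ge h-Ch^{1+\delta}$ whenever $\boldsymbol x\in\mathcal X$ and $h=c-f(\boldsymbol x)\in(0,h_0)$.*

*Proof.* The range of $f$ is an interval. We may therefore assume that the level set $\{f=c-h\}$ is nonempty for all small $h>0$, since otherwise the claim is vacuous. Choose semialgebraically a minimizer $\boldsymbol x(h)$ of $G$ on this compact set. For small $h$, all its coordinates are power series in $h^\delta$ with a common $\delta=1/q$.

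Differentiate $f(\boldsymbol x(h))=c-h$. The derivatives of each player's coordinates sum to zero, so
$$h=\sum_j\ell_j(\boldsymbol x(h))\;h\,x_j'(h).\tag{3}$$
A coordinate that is not identically zero has the form $x_j=c_jh^{a_j}(1+O(h^\delta))$, where $c_j>0$ and $a_j$ is a nonnegative integer multiple of $\delta$. Thus $hx_j'=(a_j+O(h^\delta))x_j$.

If $a_j\le1$, the $j$th term of (3) is at most $(1+O(h^\delta))x_j\ell_j$. If $a_j>1$, then $a_j\ge1+\delta$, and the term is $O(h^{1+\delta})$ because $\ell_j$ is bounded. By (1),
$$h\le(1+O(h^\delta))\,G(\boldsymbol x(h))+O(h^{1+\delta}).$$
Since $\boldsymbol x(h)$ minimizes $G$ on its level set, the claim follows. ∎

These two lemmas control averages of the gap. To reach individual rounds, put
$$g_k=kG_k,\qquad \mu_k=\frac1{k(k+1)}.$$
The third lemma says that the mean of $g$ over a window cannot much exceed the mean of its two endpoint values. It can be viewed as an integrated relative of the improvement principle of Monderer and Sela (1997).

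**Lemma 3.** *Let $s<t$ and $m=\sum_{k=s}^{t-1}\mu_k=1/s-1/t$. Then*
$$\frac1m\sum_{k=s}^{t-1}\mu_kg_k\le\frac{g_s+g_t}2+L+\Lambda s^3m^2.$$

*Proof.* Let $\bar{\boldsymbol v}\in\mathcal X$ be the mean of $\boldsymbol v_s,\dots,\boldsymbol v_{t-1}$. From $t\boldsymbol x_t=s\boldsymbol x_s+(t-s)\bar{\boldsymbol v}$ we get
$$\boldsymbol x_t-\boldsymbol x_s=sm(\bar{\boldsymbol v}-\boldsymbol x_s)=tm(\bar{\boldsymbol v}-\boldsymbol x_t).$$
The trapezoid rule and (1) now give
$$f(\boldsymbol x_t)-f(\boldsymbol x_s)\le\tfrac12\langle\nabla f(\boldsymbol x_s)+\nabla f(\boldsymbol x_t),\boldsymbol x_t-\boldsymbol x_s\rangle+\Lambda(sm)^3\le\tfrac m2(g_s+g_t)+\Lambda(sm)^3.$$
By (2), the left side is at least $\sum_{k=s}^{t-1}\mu_kg_k-Lm$. ∎

**Theorem 4 (Rates).** *Every trajectory of Algorithm 1 satisfies the following.*

1. *$|f(\boldsymbol x_t)-f_\infty|=O(\log t/t)$ and $\sum_{t/2\le k\le2t}G_k=O(\log t)$.*
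2. *$G_t=O\big((\log t/t)^{2/3}\big)$.*
3. *If $\deg f\le2$, and in particular in every two-player potential game, $G_t=O(\log t/t)$.*

*Proof.* Apply Lemma 2 with $c=f_\infty$. For large $t$ it gives $G_t\ge h_t-C(h_t^+)^{1+\delta}$, an inequality that is trivial when $h_t\le0$. Put $H_t=th_t^+$. By (2),
$$H_{t+1}\le H_t+C(h_t^+)^{1+\delta}+L/t.\tag{4}$$

Choose $\kappa>0$ with $(1-\kappa)(1+\delta)>1$. Since $h_t\to0$, the middle term of (4) is eventually at most $\kappa H_t/t$. From then on, $H_t+L/\kappa$ grows by a factor of at most $1+\kappa/t$ per round, so $H_t=O(t^\kappa)$.

It follows that $\sum_t(h_t^+)^{1+\delta}<\infty$. Summing (4) gives $H_t\le L\log t+O(1)$. Together with (2), this proves part 1.

For parts 2 and 3 we use a halving argument in the manner of John and Nirenberg (1961). Since $G$ is bounded and Lipschitz, $|g_{k+1}-g_k|\le D$ for a constant $D$. Fix a large $n$ and an integer $1\le w\le n/2$. By part 1, each of the intervals $[n-w,n-1]$ and $[n+1,n+w]$ contains an index at which
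$$g\le\lambda_0:=C'\,\frac{n\log n}{w},$$
where $C'$ does not depend on $n$ or $w$.

For $\lambda_0\le\lambda<g_n$, let $s$ be the last index before $n$, and $t$ the first index after $n$, at which $g\le\lambda$. Put $I(\lambda)=\{s,\dots,t-1\}$ and $m(\lambda)=\sum_{k\in I(\lambda)}\mu_k$. These sets shrink as $\lambda$ grows, and
$$\mu_n\le m(\lambda)\le 4w/n^2.$$
On $I(\lambda)$ we have $g\ge\lambda-D$. Lemma 3 therefore bounds a sum of nonnegative terms:
$$\sum_{k\in I(\lambda)}\mu_k(g_k-\lambda+D)\le m(\lambda)\big(D+L+\Lambda n^3m(\lambda)^2\big).\tag{5}$$

As long as $\lambda_j<g_n$, define
$$\lambda_{j+1}=\lambda_j+2\big(D+L+\Lambda n^3m(\lambda_j)^2\big).$$
If also $\lambda_{j+1}<g_n$, then $g_k-\lambda_j+D\ge\lambda_{j+1}-\lambda_j$ on $I(\lambda_{j+1})$. So (5) gives $m(\lambda_{j+1})\le m(\lambda_j)/2$.

The recursion must thus reach a level of at least $g_n$ within $O(\log n)$ steps, and the terms $m(\lambda_j)^2$ sum geometrically. Hence
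$$g_n=O\Big(\frac{n\log n}{w}+\log n+\frac{\Lambda w^2}{n}\Big).$$
Take $w=\lceil(n^2\log n)^{1/3}\rceil$ for part 2, and $w=\lfloor n/2\rfloor$ for part 3. ∎

### 3.3 Comparison with existing guarantees

Table 1 sets Theorem 4 and the results of Section 4 against earlier knowledge.

**Table 1.** Discrete-time FP in finite potential games.

| Question | Earlier | This paper |
|---|---|---|
| Gap at round $t$, $N=2$ | tends to $0$ | $O(\log t/t)$, tight |
| Gap at round $t$, $N\ge3$ | tends to $0$ | $O((\log t/t)^{2/3})$, optimal exponent |
| Smallest gap up to round $t$ | $O(1/\log t)$ | $O(\log t/t)$ |
| Convergence to a point | holds if equilibria are isolated | can fail without ties; undecidable |

Two comments help in reading the table.

- The earlier $O(1/\log t)$ bound has an explicit constant, while ours do not. Theorem 7 shows that this is unavoidable for a bound on every round.
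- Part 1 of Theorem 4 gives $\sum_{k\le t}G_k=O(\log^2t)$ for any number of players. Gaps of order $t^{-2/3}$ can therefore occur only in a vanishing fraction of rounds.

### 3.4 Extension to non-convex optimization

Every polytope is a linear image of a simplex, and lifting a Frank–Wolfe trajectory to that simplex preserves its values and gaps. Theorem 4 therefore applies to Frank–Wolfe with step $1/(t+1)$ for any polynomial on any polytope. For an indefinite quadratic program, the last iterate has gap $O(\log t/t)$.

## 4. Games that run programs

Let $M$ be a symmetric matrix, used as the common payoff of two players. If both start with the same action and no tie occurs, they always play alike. Each action has a *score*, its total payoff against past play. The action with the highest score is played, and its column of $M$ is added to the scores.

The obstacle to programming this process is symmetry. If an action changes the score of a second action, the second has the same effect on the first. We choose a class of programs in which these side effects accumulate equally for all actions.

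### 4.1 Simulation of counter programs

A *program* is a finite directed graph with edge set $E$. Each state $s$ has a side $\pi(s)\in\{0,1\}$. There are two kinds of edges.

- Exactly one *move* leaves each state. It ends at a different state on the same side, and carries integers $(\alpha_e,\beta_e)$ with $\alpha_e+\beta_e=1$.
- At most one *test* leaves each state. It ends on the other side, and has $\alpha_e=\beta_e=0$.

The run starts at a state $s_0$ on side $0$, with integer counters $(A,B)=(A_0,0)$. On side $0$, it takes the test if one is available and $A=0$. On side $1$, it takes the test if one is available and $B=0$. Otherwise it takes the move. Traversing $e$ adds $(\alpha_e,\beta_e)$ to the counters. We use only programs whose counters stay nonnegative.

**Lemma 5.** *From a program one can compute a symmetric integer matrix $M$ and an integer vector $\boldsymbol u$, indexed by $E$, with the following property. After any initial part $e_1,\dots,e_n$ of the run, the score $u_e+\sum_iM_{ee_i}$ of the next edge of the run exceeds all other scores by at least $1$.*

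*Proof.* Let $\tau_e^0$ and $\tau_e^1$ indicate that $e$ is a test leaving side $0$ or side $1$, and put $\tau_e=\tau_e^0+\tau_e^1$. Let $\boldsymbol d_e=\boldsymbol 1_{\mathrm{head}(e)}-\boldsymbol 1_{\mathrm{tail}(e)}$ and $K=1+2\max_e(|\alpha_e|+\tau_e)$. Define
$$M_{ee'}=-K\langle\boldsymbol d_e,\boldsymbol d_{e'}\rangle-2(\tau^0_e\alpha_{e'}+\alpha_e\tau^0_{e'}+\tau^1_e\beta_{e'}+\beta_e\tau^1_{e'})-\tau_e\tau_{e'},$$
$$u_e=-K\langle\boldsymbol d_e,\boldsymbol 1_{s_0}\rangle-2\tau_e^0A_0+(2\alpha_e+\tau_e)\,\pi(\mathrm{tail}(e))+\tau_e.$$

Suppose the run is at state $s$ and has taken $Q$ tests from side $1$. It has then taken $Q+\pi(s)$ tests from side $0$, and $\sum_i\boldsymbol d_{e_i}=\boldsymbol 1_s-\boldsymbol 1_{s_0}$. Using $\alpha_e+\beta_e+\tau_e=1$, the score of $e$ equals
$$-2Q-K\langle\boldsymbol d_e,\boldsymbol 1_s\rangle+\tau_e^0(1-2A)+\tau_e^1(1-2B)+(2\alpha_e+\tau_e)\big(\pi(\mathrm{tail}(e))-\pi(s)\big).\tag{6}$$

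Ignore the common term $-2Q$. The move leaving $s$ scores $K$. A test leaving $s$ scores $K+1$ if its counter is zero, and at most $K-1$ otherwise. Every other edge scores at most $2|\alpha_e|+2\tau_e\le K-1$. ∎

To install the initial scores, add an action $0$ with $M_{0e}=M_{e0}=u_e-J$. Choose the integer $J$ large, and then $M_{00}$ small, so that row $0$ is strictly dominated. We call the result the *game of the program*. FP started from $(0,0)$ has no ties in this game, and both players follow the run.

Our programs are assembled from one component. For integers $q\ge1$ and $p\ge q+2$, a *$(q,p)$-path* on side $0$ consists of $p-q$ moves with increments
$$(-q,q+1),\ (0,1),\ \dots,\ (0,1),$$
and has no tests at its inner states. It subtracts $q$ from $A$ and adds $p$ to $B$. On side $1$, the roles of the counters are exchanged.

Let $\Pi_p$ be the program with one closed $(1,p)$-path on each side and a test in each direction between the two base states. Its counters pass through
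$$(A_0,0),\quad(0,pA_0),\quad(p^2A_0,0),\quad\dots$$

### 4.2 Two players: oscillating beliefs

**Theorem 6.** *Consider the identical-interest game on actions $0,\dots,6$ with payoff matrix*
$$\begin{pmatrix}
-23&-12&-22&-13&-15&-13&-20\\
-12&-10&10&0&0&-3&1\\
-22&10&-10&0&0&5&-7\\
-13&0&0&-10&10&1&-3\\
-15&0&0&10&-10&-7&5\\
-13&-3&5&1&-7&-11&9\\
-20&1&-7&-3&5&9&-11
\end{pmatrix}.$$
*FP started from $(0,0)$ has no ties, its beliefs do not converge, and $G_t=\Theta(\log t/t)$.*

*Proof.* This is the game of $\Pi_3$ with $A_0=1$, $K=5$ and $J=17$. Actions $1,2$ are the moves on side $0$, actions $3,4$ are the moves on side $1$, and actions $5,6$ are the tests. Both players therefore play
$$0,\ (1\,2)^1,\ 5,\ (3\,4)^3,\ 6,\ (1\,2)^9,\ 5,\ (3\,4)^{27},\ 6,\ \dots$$
The joint frequency of actions $1$ and $2$ tends to $3/4$ along the rounds in which $5$ is played. It tends to $1/4$ along those in which $6$ is played. So the beliefs do not converge.

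At time $t$, each test has been played at least $Q=\log_9t+O(1)$ times, and $A+B=t-O(\log t)$. By (6), actions $5$ and $6$ trail the best score by at least $2A-2$ and $2B-2$, respectively. Hence (1), summed over both players, gives
$$G_t\ge\frac{4Q(A+B-2)}{t^2}=(4-o(1))\frac{\log_9t}{t}.$$
Theorem 4 supplies the matching upper bound. ∎

The example does not depend on an exactly symmetric start. Moving each initial belief by less than $1/46$ in $\ell_1$ changes every score by less than $1/2$, so all subsequent play stays the same.

### 4.3 Two players: undecidability

A two-counter machine has three kinds of instructions. It can increment a counter and jump. It can branch on whether a counter is zero, decrementing it if it is not. It can halt. Whether such a machine halts from zero counters is undecidable (Minsky, 1967). The encoding by prime powers below is also Minsky's.

**Theorem 7.** *Given a two-counter machine and a rational $\varepsilon\in(0,1/2]$, one can compute a two-player identical-interest game with rational payoffs in $[-1,1]$ such that FP from $(0,0)$ has no ties and behaves as follows.*

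1. *If the machine never halts, the beliefs do not converge, and every round pays at most $\varepsilon$.*
2. *If it halts after $m$ steps, the beliefs converge to a strict pure equilibrium with payoff $1$, and $G_t\ge1/4$ for some $t\ge m$.*

*Consequently, convergence of the beliefs is undecidable, and no computable function of the game bounds the last round with $G_t\ge1/4$.*

*Proof.* Represent machine counters $(c_1,c_2)$ by a number $n=2^{c_1}3^{c_2}5^j$, and start with $A_0=1$.

For each non-halting instruction $l$, create states $(l,\rho)$ on side $0$ and $[l,\rho]$ on side $1$, for $\rho\in\mathbb Z/6\mathbb Z$. Join $(l,\rho)$ to $(l,\rho+1)$ by a $(1,5)$-path, and to $[l,\rho]$ by a test. From $(l,0)$ with counters $(n,0)$, the run reaches $[l,n\bmod6]$ with counters $(0,5n)$.

The residue reveals which of $c_1,c_2$ vanish. It thus determines the next instruction $l'$ and the factor $\lambda\in\{1,2,3,\frac12,\frac13\}$ by which $n$ should change. Write $5\lambda=p/q$ in lowest terms, so that $p\ge q+2$. Attach to $[l,\rho]$ a closed $(q,p)$-path and a test to $(l',0)$. Since $q$ divides $n$, the run reaches $(l',0)$ with counters $(25\lambda n,0)$. This simulates one machine step.

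For a halting instruction, use a cycle of two moves with increments $(0,1)$ and no test. We may assume there is just one such instruction. Call the first edge of its cycle $h$.

Take the game of this program, and let $H$ be its largest absolute payoff divided by $\varepsilon$. Replace $M_{hh}$ by $H$, and divide all payoffs by $H$. The replacement has no effect until $h$ has been played.

Suppose the machine never halts. Then $h$ is never played, so every round pays at most $\varepsilon$. The sum $A+B$ grows by a factor of at least $5/3$ between tests, so $A+B=t-O(\log t)$. The quantity $A/t$ is a fixed linear function of the beliefs. It vanishes infinitely often, and it tends to $1$ along the times with $B=0$. Hence the beliefs do not converge.

Suppose the machine halts, and let $T\ge m$ rounds precede the first play of $h$. The diagonal entry is the strict maximum of column $h$, so $h$ is then played forever. Let $\boldsymbol y$ be the common belief at time $T$. The belief at time $2T$ is $(\boldsymbol y+\boldsymbol 1_h)/2$. With $M$ now denoting the final matrix,
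$$G_{2T}\ge\tfrac12(\boldsymbol 1_h-\boldsymbol y)^{\top}M(\boldsymbol 1_h+\boldsymbol y)=\tfrac12(1-\boldsymbol y^\top M\boldsymbol y)\ge\tfrac14.$$

Finally, a computable bound on the last round with $G_t\ge1/4$ would bound $m$, and would therefore decide halting. ∎

### 4.4 Three or more players: the exponent 2/3

We first reduce the task to designing a cubic polynomial.

**Lemma 8.** *Let $F$ be a polynomial of degree at most $N$ in variables indexed by $S\cup\{0\}$, and let $t_0\ge1$ be an integer. Put $\boldsymbol x_{t_0}=\boldsymbol 1_0$ and $\boldsymbol x_{t+1}=(t\boldsymbol x_t+\boldsymbol 1_{a_t})/(t+1)$, where $a_t$ maximizes $\partial_aF(\boldsymbol x_t)$ over $a\in S$. Suppose that this maximizer is always unique. Then there is an $N$-player identical-interest game in which FP from $(0,\dots,0)$ has no ties and*
$$G_{t-t_0+1}\ge\sum_{a\in S}x_{t,a}\big(\partial_{a_t}F(\boldsymbol x_t)-\partial_aF(\boldsymbol x_t)\big).$$

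*Proof.* Multiply each monomial of $F-Jx_0$ by the power of the sum of all variables that raises its degree to $N$. Call the resulting form $\tilde F$. On the simplex, $\partial_a\tilde F-\partial_aF$ is the same for all $a\in S$. For large $J$, the derivative $\partial_0\tilde F$ is negative there and smaller than all the others.

Let the common payoff be the symmetric $N$-linear form $U$ with $U(\boldsymbol x,\dots,\boldsymbol x)=\tilde F(t_0x_0,\boldsymbol x_S)$. Suppose all players have played $0,a_{t_0},\dots,a_{t-1}$, which takes $t'=t-t_0+1$ rounds. Against these beliefs, an action $a\in S$ pays
$$\frac1N\Big(\frac t{t'}\Big)^{N-1}\partial_a\tilde F(\boldsymbol x_t).$$
Action $0$ pays $t_0$ times the corresponding expression. So $a_t$ is the unique best response. The bound on the gap follows from (1) and $t'\le t$. ∎

**Theorem 9.** *For every $N\ge3$ there is an $N$-player identical-interest game in which FP from a pure profile has no ties and $\limsup_t t^{2/3}G_t>0$.*

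*Proof.* An oscillating program will drive two counters $R$ and $Z$ of size about $t^{2/3}$. They grow in turn, and each turn begins with a peak of the gap. The natural coupling has degree four, so we add two trackers that reduce the degree to three.

**Step 1: actions and counters.** Let $k$ be a large integer and $t_0=k^5$. In Steps 1–5, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The linear form $\iota=x_0/t_0$ equals $1/t$ along the sequence of Lemma 8. So if a counter has a prescribed initial value, and each action adds a prescribed amount to it, then the counter divided by $t$ is a linear form in $\boldsymbol x_t$.

An action in $S$ has five components.

- *An edge of $\Pi_8$, with $A_0=t_0$.* Let $\boldsymbol\xi$ be the vector of edge frequencies and $y=A/t$. Put $F_0=\frac12\boldsymbol\xi^\top M\boldsymbol\xi+\iota\langle\boldsymbol u,\boldsymbol\xi\rangle$, with $M$ and $\boldsymbol u$ from Lemma 5.
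- *Two bits.* They are added to counters $R$ and $Z$, which start at $4k^3$ and $k^3$. Put $r=R/t$ and $z=Z/t$.
- *An edge of each of two trackers, indexed by $\sigma=\pm1$.* A tracker is a graph on states $o,o_+,o_-$. Its edges $o\to o_\pm$ add $\pm1$ to a counter $W_\sigma$, and its edges $o_\pm\to o$ add $\pm(\sigma-1)$. Put $w_\sigma=W_\sigma/t$.

With $\zeta_e$ the edge frequencies of tracker $\sigma$, and $\boldsymbol d_e$ defined as in Lemma 5, let
$$F_\sigma=-10\Big\|\iota\boldsymbol 1_o+\sum_e\zeta_e\boldsymbol d_e\Big\|^2.$$

**Step 2: the polynomial.** Define
$$P(r,z)=-\tfrac{10}3r^3+21r^2z-8rz^2-1000z^3,\qquad\Psi=yP(r,z)+(1-y)P(z,r).$$
Then $\Psi=P(z,r)+\phi\psi$, where $\phi=y(r-z)$ and $\psi=(P(r,z)-P(z,r))/(r-z)$ are quadratic polynomials.

Put $\chi_\sigma=\epsilon(\phi+\sigma\psi)$. While the program is followed, $y,r,z$ lie in $[0,1]$ and change by at most $2/t$ per round. We can therefore fix an absolute rational $\epsilon>0$ such that $t\chi_\sigma$ changes by at most $1/4$ per round. Let $W_\sigma$ start at the initial value of $t\chi_\sigma$. Define
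$$F=F_0+2\epsilon^2\Psi+\sum_{\sigma=\pm1}\Big(F_\sigma-\frac\sigma2(w_\sigma-\chi_\sigma)^2\Big)+\iota\sum_{a\in S}\eta_ax_a,$$
where the $\eta_a\in(0,1/10)$ are distinct rational multiples of $\sqrt2$. Since $\sum_\sigma\frac\sigma2\chi_\sigma^2=2\epsilon^2\phi\psi$, the quartic terms cancel and $\deg F=3$.

The quantity $t\,\partial_aF(\boldsymbol x_t)-\eta_a$ is rational, so the maximizer $a_t$ is unique. This quantity is also a sum of five scores, one for each component of $a$. Each component of $a_t$ thus has a score within $1/10$ of the best.

For later use, put $\rho=R/Z$. Differentiation gives
$$\partial_r\Psi=z^2\,b(\rho)\,\big(y\theta(\rho)-(1-y)\big),\tag{7}$$
where
$$b(\rho)=3000\rho^2+16\rho-21,\qquad\theta(\rho)=\frac{2(4-\rho)(5\rho-1)}{b(\rho)}.$$
The formula for $\partial_z\Psi$ follows from the symmetry $(y,r,z)\mapsto(1-y,z,r)$. We need three facts:

- On $[1/5,5]$, we have $b\ge100$ and $\theta\le1/10$.
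- On $[0.24,5]$, $\theta(\rho)$ equals $4-\rho$ times a factor bounded between positive constants.
- $\theta(1/3)=44/2859>15/1364=\theta(1/4)$.

**Step 3: the invariants.** Along the run of $\Pi_8$, the value $y$ is monotone between turning times $T_j=8^jt_0+O(j)$, where $T_0=t_0$. It equals $1-O(j/t)$ at $T_j$ for even $j$, and $0$ for odd $j$. Let *epoch $j$* be the maximal interval around $T_j$ on which $y>1/2$ (for even $j$) or $y\le1/2$ (for odd $j$). In epoch $j$ we have $t=\Theta(8^jk^5)$.

We show by induction on time that, for large $k$:

- (i) the first components follow the run;
- (ii) the edges of each tracker form a walk from $o$, with $|W_\sigma-t\chi_\sigma|\le2$ at $o$ and $\le4$ elsewhere;
- (iii) in epoch $j$, we have $\rho\in[1/5,5]$, and both $R$ and $Z$ are within a factor $10$ of $4^jk^3$.

Put $\delta_j=2^{-j}/k$. Invariant (iii) implies
$$r+z=O(\delta_j),\qquad t(r+z)^3=O(1/k),\qquad tr^2,\ tz^2=\Theta(1/\delta_j).\tag{8}$$

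**Step 4: the program and the trackers.** By (ii) and (8), the score of a program edge differs from (6) by $O(t(r+z)^3+r+z)=O(1/k)$. The margin in Lemma 5 preserves (i).

In a tracker, $F_\sigma$ gives score $20$ to the edges leaving the current state, and at most $0$ to the others. The remaining contribution is the edge's increment times $\sigma(t\chi_\sigma-W_\sigma)$, which is at most $8$ in absolute value. So the walk continues.

Suppose the tracker is at $o$. If $|W_\sigma-t\chi_\sigma|>1/10$, it takes the branch whose sign is that of $\sigma(t\chi_\sigma-W_\sigma)$. The next two rounds then move $W_\sigma$ one unit in the direction of the present value of $t\chi_\sigma$. In all cases, the error is at most $3.25$ after one round and at most $1.1+0.5$ after two. This preserves (ii).

**Step 5: the two counters.** By (ii), the score for incrementing $R$ is $2\epsilon^2t\,\partial_r\Psi+O(1)$, against $0$ for leaving it unchanged. By (7) and (8), there is an absolute $c$ such that
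$$\begin{aligned}y\theta(\rho)-(1-y)>c\delta_j&\ \Longrightarrow\ R\text{ is incremented},\\ y\theta(\rho)-(1-y)<-c\delta_j&\ \Longrightarrow\ R\text{ is unchanged}.\end{aligned}\tag{9}$$
The symmetric statement holds for $Z$. Since $\theta\le1/10$, the counter $R$ is frozen in odd epochs, and $Z$ is frozen in even epochs.

We claim that each epoch ends with the active counter equal to $4+O(\delta_j)$ times the frozen one. We treat even $j$, the odd case being symmetric.

By (9), $R$ is not incremented once $\rho-4$ exceeds a large absolute multiple of $\delta_j$. Since $1/Z=O(\delta_j)$, we have $\rho\le4+O(\delta_j)$ throughout the epoch. This proves the claim for $j=0$, where $\rho$ starts at $4$.

For $j\ge2$, the preceding epoch leaves $\rho=\rho_0=1/4+O(\delta_j)\ge0.24$. During the last $4Z$ rounds before $T_j$, we have $1-y=O((Z+j)/t)=O(\delta_j)$. By (9), each of these rounds increments $R$ unless $\rho\ge4-O(\delta_j)$. Thus $\rho=4+O(\delta_j)$ by time $T_j$, which proves the claim.

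The frozen counter of epoch $j$ is therefore $4^jk^3\prod_{i<j}(1+O(\delta_i))$. For large $k$, the product lies in $[1/2,2]$. This preserves (iii) and completes the induction.

**Step 6: the peaks.** Fix $k$, and let $j\to\infty$ through even values. At the first increment of $R$ in epoch $j$, (9) gives
$$y\theta(\rho_0)-(1-y)\ge-c\delta_j.$$
This remains true until $T_j$, because $y$ is nondecreasing and $\theta(\rho_0)>0$.

Let $t\le T_j$ be the first time in the epoch with $\rho\ge1/3$. At that time,
$$y\theta(\rho)-(1-y)\ge y\big(\theta(\rho)-\theta(\rho_0)\big)-c\delta_j\ge\tfrac12\big(\theta(1/3)-\theta(1/4)\big)-o(1).$$
By (7) and (8), the score for incrementing $R$ is then $\Omega(2^j)=\Omega(t^{1/3})$.

The actions in $S$ whose first bit is $0$ have total frequency $1-o(1)$. Each of them has $\partial_{a_t}F-\partial_aF=\Omega(t^{-2/3})$. Lemma 8 applies for every $N\ge3$ and completes the proof. ∎

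## 5. Conclusion

We have determined how fast fictitious play can be guaranteed to close the Nash gap in a fixed potential game. The worst-case order is $\log t/t$ for two players. For three or more, it is $t^{-2/3}$ up to a factor $(\log t)^{2/3}$, which remains open. Despite these rates, the beliefs may have no limit, and no algorithm can predict whether they have one or what the long-run payoff will be.

Our negative results use simultaneous updates and specially constructed payoffs. Some degeneracy is necessary for nonconvergence, since the limit set of the beliefs is a connected set of equilibria. The constructions also rely on discrete steps, so they do not decide Harris's conjecture in continuous time.
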